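# ON A DECIDABILITY THRESHOLD FOR THE GLOBAL CONVERGENCE OF THE GEMAN–YANG ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On strictly convex, coercive Huber criteria, the half-quadratic algorithm of Geman and Yang converges when its relaxation factor $\theta\in(0,2)$ and its scale factor $\alpha$ satisfy $\theta\alpha<2$. We determine, to first order, how far this domain extends when the local convergence rate $\sigma$ is known. Let $\theta\alpha=2+\varepsilon$ with $\varepsilon>0$. If $\sigma<1-\varepsilon-\varepsilon^{5/4}$, the algorithm still converges from every initial point. If $1-\varepsilon<\sigma<1$, with $\theta,\alpha,\sigma$ fixed and rational, global convergence is undecidable, already for strongly convex criteria with eight unknowns and general cliques.

## 1. INTRODUCTION

Edge-preserving image reconstruction and robust estimation both call for the minimization over $\mathbb R^N$ of criteria such as

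$$J(x)=\tfrac12\langle Ax,x\rangle-\langle m,x\rangle+\lambda\sum_{c=1}^M\phi\big(\langle d_c,x\rangle-w_c\big),\tag{1}$$

with $A\succeq0$ and $\lambda>0$. Throughout, $\phi$ is the Huber function, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise. Put $D=[d_1|\cdots|d_M]$. The half-quadratic algorithm of Geman and Yang (GY) [1] has the primal form

$$x^{(n+1)}=x^{(n)}-\theta B^{-1}\nabla J(x^{(n)}),\qquad B=A+\tfrac\lambda\alpha DD^t\succ0.\tag{2}$$

Its local rate at the minimizer $x^*$ is the spectral radius $\sigma$ of $I-\theta B^{-1}H$, where

$$H=A+\lambda\sum_{c:\ |\langle d_c,x^*\rangle-w_c|<1}d_cd_c^t.$$

This matrix is the Hessian at $x^*$ when no residual equals $\pm1$. Bounds on local rates are given in [2].

Allain, Idier and Goussard [3] enlarged the convergence domain of [4]. They proved that (2) converges on strictly convex, coercive criteria if $0<\theta<2$ and $0<\theta\alpha<2$. The bound on $\theta$ leaves no room when $D^tv=0$ for some $v\ne0$, as happens with pixel differences, since each iteration multiplies $\langle v,\nabla J\rangle$ by $1-\theta$. The hyperbola $\theta\alpha=2$ is another matter. The fastest rate observed in [3] lies on it, which suggests crossing it whenever the criterion at hand permits.

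We therefore fix

$$0<\theta<2,\qquad \theta\alpha=2+\varepsilon,\qquad\varepsilon>0,$$

and ask for which criteria (2) converges globally. The answer changes at $\sigma\approx1-\varepsilon$.

- For rational $\theta,\alpha$ and any rational rate $\sigma\in[0,1)$ above $1-\varepsilon$, no algorithm can distinguish the criteria on which all initial points converge from those on which a whole cube of initial points fails (Theorem 1).
- Any rate below $1-\varepsilon-\varepsilon^{5/4}$ guarantees global convergence (Theorem 2).

The first result uses general cliques $(d_c,w_c)$. It is not claimed for the pairwise image model.

The closest earlier result is that of Blondel *et al.* [5], who proved global convergence undecidable for saturated linear systems with unrestricted matrices. The map (2) is much more rigid. In suitable coordinates its Jacobians are symmetric, with spectrum in $[-1-\varepsilon,1]$, and all cliques share a single curvature budget through $B$. For gradient methods, PSPACE-hardness is known in the online setting [6], where the data stream supplies an external clock. Cycles can also coexist with a stable minimizer in logistic regression [7]. None of these works locates a threshold next to the classical convergence domain.

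## 2. RAMP FORM OF THE GY ALGORITHM

In Sections 2 to 4, all data are rational and all choices are effective. Piecewise affine functions are continuous and have finitely many pieces. Let $[u]_l^r$ be the projection of $u$ on $[l,r]$, and let $\operatorname{sat}=[\,\cdot\,]_{-1}^1=\phi'$ act componentwise.

**Definition 1.** A *ramp* is a vector field $x\mapsto k[\langle d,x\rangle]_l^r\,d$, with $d\neq0$ and $-\infty\le l<r\le\infty$. It is *bounded* if its breakpoints $l,r$ are finite. Its *load* is $kdd^t$ and its *cost* is $|k|\,\|d\|^2$. A map

$$F(x)=x-Px+m-(\text{a finite sum of ramps with }k>0)$$

is *feasible* if

$$P\succ0,\qquad P+L_\infty\prec2I,\qquad P+L\prec(2+\varepsilon)I,\tag{3}$$

where $L$ is the total load and $L_\infty$ is the load of the unbounded ramps.

**Proposition 1.** *Given a feasible $F$ and a ball, one can compute a criterion (1) with $A\succ0$ whose GY map equals $F$ on a larger ball. This larger ball is invariant, and every GY orbit enters it. In it, a residual equals $\pm1$ only at breakpoints of the ramps of $F$.*

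*Proof.* Choose $\mu\in(0,1)$ with

$$P\succeq\mu I,\qquad P+L_\infty\preceq(2-\mu)I,\qquad P+L\preceq\alpha(\theta-\mu)I.$$

By Gaussian elimination, a positive semidefinite matrix is a sum of matrices $kdd^t$ with $k>0$. Use this to write $(P-\mu I)x$ as a sum of ramps with two infinite breakpoints. Decompose $\alpha(\theta-\mu)I-(P-\mu I+L)$ in the same way, and for each of its terms subtract $k([\langle d,x\rangle]_W^{W+1}-W)d$ from $F$. Then replace all infinite breakpoints by $\pm W$, where $W$ is large.

The resulting map $F_W$ is $(1-\mu)x$, plus a constant, minus bounded ramps of total load $\alpha(\theta-\mu)I$. With $\Delta=(r-l)/2$, a bounded ramp is, up to a constant, the gradient of

$$k\Delta^2\phi\big(\langle d/\Delta,x\rangle-(l+r)/(2\Delta)\big).$$

Let $1/\lambda$ be a common denominator of the weights $k\Delta^2$, and repeat the cliques accordingly. Then $F_W(x)=x-\nabla J(x)$, with $A=\mu I$ and $\lambda DD^t=\alpha(\theta-\mu)I$. Hence $B=\theta I$, and $F_W$ is the GY map.

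The term $(1-\mu)x$ and the formerly unbounded ramps together have Jacobians between $-(1-\mu)I$ and $(1-\mu)I$. Their value at $0$ and all remaining terms are bounded uniformly in $W$. Thus $\|F_W(x)\|\le(1-\mu)\|x\|+C$, with $C$ independent of $W$. Any ball centered at $0$ of radius greater than $C/\mu$ is invariant and is entered by every orbit. Fix such a ball containing the given one, and then take $W$ large. ∎

**Proposition 2.** *Let $F$ be feasible. There is $\delta>0$, depending only on $\varepsilon,P,L,L_\infty$, such that $F$ remains feasible after the addition of a constant and of bounded ramps of either sign with total cost at most $\delta$.*

*Proof.* Rewrite each ramp of the wrong sign using

$$-[u]_l^r=-u+[u]_{-\infty}^l+[u]_r^{\infty}-l-r.$$

The matrices $P,L,L_\infty$ change by at most $2\delta$ in norm, and the inequalities (3) are strict. ∎

If $\pi$ is bounded and piecewise affine, then $\pi(\langle d,x\rangle)d$ is such an addition. Its cost is $\|d\|^2$ times the sum of the absolute slopes of $\pi$.

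## 3. COMPUTING AT SMALL COST

Since $\delta$ is small and fixed, arbitrarily large machines must be simulated at arbitrarily small cost. This section gathers the necessary tools.

Let $\mathcal M$ be a two-counter machine started with zero counters, and let $t\in\{1,2,\ldots,\infty\}$ be the number of instructions it executes. Whether $t<\infty$ is undecidable [8].

### 3.1. Stopping from every configuration

A *stack machine* has finitely many states, some of which are stopping states, and five stacks holding infinite words. A step reads the state and the five top symbols. It changes the state and replaces each top symbol by a finite, possibly empty, word. The next result adapts Hooper's idea of recursive simulations [9].

**Proposition 3.** *From $\mathcal M$ one can compute a stack machine, with a start state and a symbol $\bullet$, such that:*

*(a) from the start state, with all stacks filled with $\bullet$, it runs for at least $t$ steps;*

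*(b) if $t<\infty$, it stops from every configuration.*

*Proof.* Call the stacks $\mathsf C_1,\mathsf C_2,\mathsf B_0,\mathsf B_1,\mathsf U$. For a stack $\mathsf S$, let $|\mathsf S|\le\infty$ be the number of consecutive symbols $\bullet$ at its top. The counters of $\mathcal M$ are $|\mathsf C_1|$ and $|\mathsf C_2|$. The finite control holds the state of $\mathcal M$ and a bit $i$. The machine starts at line 1 of the following procedure SIM.

1. Push a separator on $\mathsf C_1,\mathsf C_2,\mathsf B_i$, and put $\mathcal M$ in its initial state.
2. While $|\mathsf B_{1-i}|>0$: call SIM; move one $\bullet$ from $\mathsf B_{1-i}$ to $\mathsf B_i$; execute an instruction of $\mathcal M$ and record it on $\mathsf U$; stop if $\mathcal M$ halts.
3. While $|\mathsf B_i|>0$: pop a record from $\mathsf U$ and undo it; move one $\bullet$ from $\mathsf B_i$ to $\mathsf B_{1-i}$; call SIM; check that $|\mathsf B_{1-i}|>0$.
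4. Pop the separators from $\mathsf C_1,\mathsf C_2,\mathsf B_i$, and return.

A call saves the state of $\mathcal M$ and the return address on $\mathsf U$, and flips $i$. A return restores them and flips $i$ again. A failed check or an unexpected symbol stops the machine.

The *budget* of a call is the caller's $|\mathsf B_i|$. An execution with finite budget $k$ makes only calls with budgets less than $k$. By induction, if $k<t$, it returns with all stacks restored. It follows that an execution with budget at least $t$ simulates all $t$ instructions, and stops the machine if $t<\infty$. This proves (a).

Now let $t<\infty$, and suppose that some run is infinite. All its calls have budgets less than $t$ and restore the stacks, so we may disregard the steps inside them. Consider the execution of SIM in progress. The number $|\mathsf B_i|$ increases at each pass of line 2, decreases at each pass of line 3, and is less than $t$ at each call. This execution must therefore return. So must the one that then resumes, and so on indefinitely.

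In a resumed execution, $s=|\mathsf B_0|+|\mathsf B_1|$ is constant until line 4, where $|\mathsf B_{1-i}|=s$. The next execution thus resumes with its own $|\mathsf B_i|$ equal to $s$. It immediately needs a $\bullet$ on the other stack, so its sum is at least $s+1$. Some execution therefore resumes with $|\mathsf B_i|>t$. Its next call has budget at least $t$, a contradiction. ∎

### 3.2. Symmetric programs

An *elementary map* of the cube $\mathcal Q=[-1,1]^6$ has the form

$$y\mapsto\operatorname{sat}(y+Ey+e),\qquad E=E^t.\tag{4}$$

A *program* is a finite sequence of blocks, each of which repeats one elementary map. Its *cost* is the sum over the blocks of $\|E\|_1=\sum_{i,j}|E_{ij}|$. Repetitions and the vectors $e$ are free.

**Proposition 4.** *One can compute finite unions of closed intervals $\Omega_1,\ldots,\Omega_5\subset[0,1]$, and programs of arbitrarily small cost, with the following properties. Let $\Omega=\Omega_1\times\cdots\times\Omega_5\times[-1,1]$, and let $\Psi:\mathcal Q\to\mathcal Q$ be the map of such a program. Then:*

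*(a) $\Psi^n(\mathbf 1)\in\Omega$ for $0\le n<t$, where $\mathbf 1=(1,\ldots,1)$;*

*(b) if $t<\infty$, no orbit of $\Psi$ stays in $\Omega$.*

*Proof.* Call a continuous map $\Theta$ of $\mathbb R^6$ *cheap* if, for every bounded set and every small enough $\eta>0$, programs of arbitrarily small cost send $\eta y$ to $\eta\Theta(y)$ for all $y$ in the set. Translations are cheap, and so are compositions of cheap maps. We need four further kinds.

*Clipping and erasure.* To obtain $y_i\leftarrow\max(y_i,c)$, translate coordinate $i$ by $-1-\eta c$ and back. To obtain $y_i\leftarrow0$, translate it by $-2$ and then by $1$.

*Positive definite matrices.* Given $S\succ0$, take $r$ large and a polynomial $S_1$ in $S$ very close to $S^{1/r}$. Then $S=S_2S_1^r$, where $S_1$ and $S_2$ are symmetric and arbitrarily close to $I$. This takes two blocks. The partial products have norm at most $2\max(1,\|S\|)$, so no saturation occurs for small $\eta$.

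*Shears.* Let $U$ be the matrix of $y_i\leftarrow y_i+ky_j$, with $i\ne j$, and let $\Lambda=\operatorname{diag}(1,\ldots,6)$. The matrix $U\Lambda$ is triangular with distinct diagonal entries, so $U\Lambda=T\Lambda T^{-1}$ for some $T$. Hence

$$U=(T\Lambda T^t)(TT^t)^{-1}\Lambda^{-1}$$

is cheap. Such factorizations are studied in [10].

*The maps $y_i\leftarrow y_i+\pi(y_j)$, for $i,j\le5$.* Here $\pi$ is bounded and piecewise affine, and $i=j$ is allowed. Write $\pi(u)=k_0+\sum_sk_s\max(u,c_s)$ with increasing $c_s$. Erase $y_6$ and add $y_j$ to it. For each $s$ in turn, apply $y_6\leftarrow\max(y_6,c_s)$ and $y_i\leftarrow y_i+k_sy_6$. Finally add $k_0$ to $y_i$ and erase $y_6$.

We now encode stacks in the usual way [11]. Number both the states and the symbols from $0$ to $p-1$, adding unused ones if needed, and give the number $p-1$ to the start state and to $\bullet$. Let

$$\iota_a(u)=\frac{2a+u}{2p-1},\qquad I_a=\iota_a([0,1]).$$

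These intervals are disjoint. Decode $u\in[0,1]$ recursively: if $u=\iota_a(u')$ with $u'\in[0,1]$, its word is $a$ followed by the word of $u'$, and otherwise its word is $000\cdots$. Coordinate $y_i$ holds the $i$th stack, preceded by the state when $i=1$.

Consider the disjoint boxes $\iota_q(I_{a_1})\times I_{a_2}\times\cdots\times I_{a_5}$, where $q$ is not a stopping state. Their union is a product $\Omega_1\times\cdots\times\Omega_5$. On each box, a machine step is carried out, in each coordinate separately, by a composition of maps $\iota_a^{-1}$ and $\iota_a$. This defines a map $\Theta:\Omega\to[0,1]^5\times\{0\}$ that commutes with decoding. By Proposition 3(b), $\Theta$ has property (b). The point $\mathbf 1$ encodes the start configuration. The first five coordinates of its iterates are images of $1=\iota_{p-1}(1)$ under compositions of the $\iota_a$, so they never fall in a gap. Thus $\Theta$ also has property (a).

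The map $\Theta$ has a cheap extension. First add to $y_1$ functions of $y_2,\ldots,y_5$, constant on each $I_a$, so that the translated boxes have disjoint first projections. Next add to $y_2,\ldots,y_5$ functions of $y_1$, constant on these projections, so that the projections on all five axes are disjoint. One piecewise affine function per axis then produces the required values.

It remains to multiply by $\eta$ at the beginning and by $1/\eta$ at the end. Write $\eta=s_2s_1^r$ with $s_1,s_2\le1$ arbitrarily close to $1$, and use these factors and their inverses. Both scalings are monotone and end in $\mathcal Q$, so they do not saturate. The resulting program agrees with $\Theta$ on $\Omega$. ∎

### 3.3. A clock

Let $T_{p,q}(z)=1+p\min(z,0)-q\max(z,0)$. The next proof uses the classical renormalization of tent maps.

**Proposition 5.** *Let $0<\rho<1$, $\rho\gamma>1$ and $K\ge2$. For some $j\ge1$, the map $T_{\rho,\gamma}$ has a cycle $O$ of length $2^jK$ containing $K$ points, called ticks, such that:*

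*(a) no other point of $O$ lies between two ticks;*

*(b) a tick is visited every $2^j$ steps, in monotone order with wrap-around;*

*(c) $\max O$ is positive and lies an odd number of steps from the ticks.*

*Proof.* Suppose first that $p,q\ge2$. In the variable $v=1+(p-1)z$, the map $T_{p,q}$ becomes $pv$ for $v\le1$ and $p+q-qv$ for $v\ge1$. The increasing points

$$v_i=\frac{(p+q)p^{i-1}}{1+qp^{K-1}},\qquad1\le i\le K,$$

form a cycle, because $v_{K-1}<1<v_K$. These will be the ticks.

Next let $p>0$ and $q>1$, and let $\xi$ belong to a cycle of $T_{q^2,pq}$ of length at least two. The point $-1/(q^2-1)$ is fixed and the points to its left escape, so $\xi>-1/(q^2-1)$. Hence $z=-(q-1)\xi<1/(q+1)$. Direct substitution gives

$$1-qT_{p,q}(z)=-(q-1)T_{q^2,pq}(\xi).$$

The right side is also less than $1/(q+1)$. Therefore $T_{p,q}(z)>1/(q+1)$, and the left side equals $T_{p,q}^2(z)$. The cycle thus lifts to a cycle of $T_{p,q}$ of twice the length. Its affine copy is visited at every second step, and all the new points are positive and lie to the right of that copy.

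Starting from $(\rho,\gamma)$, one substitution $(p,q)\mapsto(q^2,pq)$ makes both parameters greater than $1$. Each further substitution at least squares their minimum. After $j\ge1$ substitutions both are at least $2$, and $j$ lifts give the result. ∎

## 4. GLOBAL CONVERGENCE BEYOND THE HYPERBOLA

Together, these tools yield the main result.

**Theorem 1.** *Let $\theta\in(0,2)$, $\alpha$ and $\sigma\in[0,1)$ be rational, with $\varepsilon=\theta\alpha-2>0$ and $\sigma>1-\varepsilon$. From $\mathcal M$ one can compute a criterion (1) on $\mathbb R^8$, with rational data and $A\succ0$, that is quadratic near $x^*$, has local rate exactly $\sigma$, and has the following properties.*

*(a) If $\mathcal M$ halts, then (2) converges to $x^*$ from every initial point.*

*(b) If $\mathcal M$ does not halt, then (2) fails to converge from every point of $[-1,1]^8$.*

*(c) If $x^{(0)}\in[-1,1]^8$, then $\|x^{(n)}-x^*\|>\frac12\|x^{(0)}-x^*\|$ for all integers $0\le n\le t$.*

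### 4.1. Construction of the criterion

Write $x=(b,\zeta)$ and $\zeta=(z,y)\in\mathbb R\times\mathbb R^6$. The clock $z$ drives the program on $y$. The coordinate $b$ oscillates on a cycle that any loss of amplitude destroys. Every illegal value of $\zeta$ causes such a loss, after which $\zeta$ is sent to rest.

*Uncoupled map.* Since $\sigma>1-\varepsilon$, there is $\gamma>1$ with $1-\sigma+2\gamma<2+\varepsilon$. Choose $\rho\in(1/\gamma,1)$ and put $a=(\gamma-1)/(\gamma-\sigma)\in(0,1)$. For positive scales $V,Z,\bar z$ to be fixed below, let

$$g(b)=\sigma[b]_{-V}^V+(\gamma-\sigma)\big([b]_{aV}^V+[b]_{-V}^{-aV}\big),$$

$$f(z)=Z+\rho\min(z,0)-\gamma[z]_0^{\bar z}.$$

The function $g$ is odd and equals $V$ on $[V,\infty)$. It satisfies $|g(b)|<|b|$ unless $b\in\{0,\pm V\}$.

Consider the map $(-g(b),f(z),-\operatorname{sat}y)$. The matrices $P$, $P+L_\infty$, $P+L$ are diagonal, with the following entries.

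| coordinate | $P$ | $P+L_\infty$ | $P+L$ |
|---|---|---|---|
| $b$ | $1$ | $1$ | $1-\sigma+2\gamma$ |
| $z$ | $1-\rho$ | $1$ | $1+\gamma$ |
| $y_i$ | $1$ | $1$ | $2$ |

This map is feasible, and Proposition 2 provides a $\delta$ that does not depend on the scales. We add three couplings, each of cost at most $\delta/3$.

*Gates.* Take a program from Proposition 4 of cost at most $\delta/32$. Let $(E_j,e_j)$, $1\le j\le K$, list its elementary maps with repetitions. Let $O$ be the cycle of Proposition 5 multiplied by $Z$, and set $\bar z=\max O$. Then $O$ is a cycle of $f$. Number the ticks $z_1,\ldots,z_K$ in their order of visit from $\bar z$. The ticks of a block are the points of $O$ in at most two intervals $[l,r]$. We take their endpoints proportional to $Z$, outside $O$ and below $\bar z$.

For an affine form $\ell=\langle d,y\rangle+c$, consider the field on the $\zeta$-space

$$\tfrac k2\Big([z+\ell]_l^r\,(1,d)+[z-\ell]_l^r\,(1,-d)-2[z]_l^r\,(1,0)\Big).\tag{5}$$

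Its cost is $|k|(2+\|d\|^2)$. Suppose that $|\ell|$ is at most the distance from $z$ to $\{l,r\}$. Then (5) equals $(0,k\ell d)$ if $z\in[l,r]$, and $0$ otherwise. In both cases the clock is unaffected.

Each $E$ is a sum of terms $kdd^t$ with $\|d\|^2\le2$ and $\sum|k|\le\|E\|_1$: take for $d$ the coordinate vectors and their pairwise sums and differences. Any constant multiple $kcd$ of a coordinate vector is the difference of two gates (5), with $k$ as small as we wish. All blocks can therefore be gated at total cost at most $\delta/3$.

Subtract these gates from $(f(z),-\operatorname{sat}y)$, and call the result $G$. Let $Y\ge3$ bound all $\|y+E_jy+e_j\|_\infty$ on $\mathcal Q$. Fix $Z$ so large that the points of $O$ are more than $2$ apart and that, for $z\in O\cup[\bar z,\infty)$ and $\|y\|_\infty\le Y$,

$$G(z,y)=\begin{cases}(f(z),\,-\operatorname{sat}y-E_jy-e_j)&\text{if }z=z_j,\\ (f(z),\,-\operatorname{sat}y)&\text{if }z\text{ is not a tick.}\end{cases}\tag{6}$$

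Let $O_1$ consist of the points of $O$ an even number of steps from the ticks. Then $G^2$ preserves $O_1\times\mathcal Q$. It applies the $j$th elementary map to $y$ if $z=z_j$, and leaves $y$ unchanged otherwise. A full turn of the clock from $z_1$ thus applies $\Psi$.

Write $G(\zeta)=(\rho\min(z,0),0)+G_1(\zeta)$. The map $G_1$ is a constant plus bounded ramps, so $\|G_1\|\le C$ for some $C$. Take a vector with positive $z$-component that is orthogonal to none of their directions, and let $v$ be a large multiple of it. On the closed ball $\mathcal B$ of center $v$ and radius $C$, we then have $z>0$, and every ramp of $G_1$ has its argument outside its interval $[l,r]$. In particular, $G_1$ is constant on $\mathcal B$.

Fix $R>(C+\|v\|+1)/(1-\rho)$, so large that $\|\zeta\|\le R$ whenever $z\in O\cup[\bar z,\bar z+2]$ and $\|y\|_\infty\le Y$.

*Tests.* Call $\zeta$ *legal* if $z\in O_1$, $y\in\mathcal Q$, and $y\in\Omega$ in case $z=z_1$. This is equivalent to the twelve conditions

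$$z\in O_1,\qquad y_i\in[-1,1]\quad(i\le6),$$

$$z+y_i\in(z_1+\Omega_i)\cup\big((O_1\setminus\{z_1\})+[-1,1]\big)\quad(i\le5).$$

Write them as $\langle a_i,\zeta\rangle\in Z_i$. Choose piecewise affine functions $\pi_i\ge0$ that vanish outside $(-3R,3R)$ and whose zero set in $[-2R,2R]$ is $Z_i$. Put

$$\Pi(x)=\sum_i\pi_i\big(b-V+\langle a_i,\zeta\rangle\big)\,(1,a_i).$$

Scale the $\pi_i$ so that $\|\Pi\|\le1$ and the cost is at most $\delta/3$. This can be done independently of $V$. Let $\pi\in[0,1]$ denote the first component of $\Pi$. When $b=V$ and $\|\zeta\|\le R$, we have $\pi=0$ if and only if $\zeta$ is legal, and then $\Pi=0$.

*Reset.* Let $\chi$ equal $1$ on $[-1/3,1/3]$, vanish outside $[-2/3,2/3]$, and be affine in between. The final map is

$$F(x)=(-g(b),G(\zeta))+\Pi(x)+\chi\Big(\frac{b+\langle v,\zeta\rangle}V\Big)(1,v).\tag{7}$$

The last term costs $6(1+\|v\|^2)/V$. For $|b|\le3V/4$ we have $|g(b)|\le\kappa|b|$, with $\kappa<1$ independent of $V$. Put $b_0=2/(1-\kappa)$. Fix $V$ so that the last cost is at most $\delta/3$ and

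$$V>\max\big(12\|v\|R,\ 20R,\ 5\gamma R+1,\ 4b_0,\ b_0/a\big).\tag{8}$$

By Proposition 2, $F$ is feasible.

### 4.2. Proof of Theorem 1

Write $(b^+,\zeta^+)=F(b,\zeta)$. Since $\|\zeta^+\|\le\rho\|\zeta\|+C+\|v\|+1$, the slab $\|\zeta\|\le R$ is invariant and every orbit enters it. We work in this slab.

There, $\Pi=0$ unless $|b-V|<5R$. By (8), the factor $\chi$ equals $1$ for $|b|\le V/4$ and $0$ for $|b|\ge3V/4$. Also, $g(b)\ge V-5\gamma R>1$ whenever $\pi>0$. Hence

$$|b^+|\le\kappa|b|+1\ \text{ if }|b|\le\tfrac34V,\qquad |b^+|=|g(b)|-\pi\ \text{ if }|b|\ge\tfrac34V.\tag{9}$$

The region $|b|<b_0$ is therefore invariant. Outside it, $|b^+|\le|b|$, with equality only if $|b|=V$ and $\pi=0$.

*Orbits that reach $|b|<b_0$.* In this region,

$$b^+=1-\sigma b,\qquad\zeta^+=(\rho\min(z,0),0)+v+G_1(\zeta).$$

While $z<0$, each step increases $z$ by at least $\min_{\mathcal B}z>0$. Once $z\ge0$, the next $\zeta$ lies in $\mathcal B$, and all later ones equal $v+G_1(v)$. The orbit thus converges to

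$$x^*=\big(1/(1+\sigma),\ v+G_1(v)\big).$$

No ramp is at a breakpoint there, and $F'(x^*)=\operatorname{diag}(-\sigma,0,\ldots,0)$.

*Other orbits.* If an orbit never reaches $|b|<b_0$, it is bounded and $|b|$ decreases to a limit. Take a cluster point. Its orbit consists of cluster points, so $|b|$ is constant along it and is at least $b_0$. By (9), along this orbit $b$ alternates between $V$ and $-V$, $\zeta$ follows $G$, and $\zeta$ is legal whenever $b=V$. By (6), the values of $y$ at the successive visits to $z_1$ form an orbit of $\Psi$ in $\Omega$. Proposition 4(b) then gives $t=\infty$. So if $\mathcal M$ halts, every orbit of $F$ converges to $x^*$.

*The starting cube.* By (6), $F$ maps the whole cube

$$[-V-2,-V]\times[\bar z,\bar z+2]\times[-3,-1]^6$$

to the single point $(V,f(\bar z),\mathbf 1)$, and $f(\bar z)\in O_1$ by Proposition 5(c). From there, $b$ alternates between $V$ and $-V$, and $\zeta$ follows $G$, as long as $\zeta$ is legal at the times when $b=V$. By Proposition 4(a), this lasts for at least $t$ turns of the clock. If $t=\infty$, the orbit does not converge. In every case, for $1\le n\le t$,

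$$\|x^{(n)}-x^*\|\ge V-1>\tfrac12(V+3+2R)\ge\tfrac12\|x^{(0)}-x^*\|.$$

Apply Proposition 1 with a ball containing the cube and $x^*$ in its interior. Every GY orbit eventually follows $F$, and those issued from the cube always do. The fixed point $x^*$ minimizes $J$ and has local rate $\sigma$. Finally, translate the cube to $[-1,1]^8$, which affects only $m$ and the $w_c$. ∎

Theorem 1 shows that convergence from all points, from almost all points, or from $x^{(0)}=0$ is undecidable at every rational parameter pair with $\theta<2<\theta\alpha$. Any sufficient condition that a terminating algorithm can test, however it uses the data, must miss some globally convergent criteria. By (c), no total computable function of the data bounds the number of iterations needed to halve the error on the globally convergent ones. For $\theta\alpha>3$, all this holds even with $\sigma=0$, where (2) coincides with Newton's method near $x^*$.

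## 5. THE ASYMPTOTIC RATE AS A GLOBAL CERTIFICATE

We now show that the restriction $\sigma>1-\varepsilon$ is sharp to first order. The reason is that a clique which is saturated at $x^*$ can change its contribution to the gradient in one direction only. The proof combines this sign information with multipliers of Zames–Falb type [12]. Sign constraints have been used in a related way for recurrent networks [13]. The data are now arbitrary real numbers.

**Theorem 2.** *Let $0<\theta<2$ and $\varepsilon=\theta\alpha-2>0$. Let $J$ be of the form (1), with $A\succeq0$, $B\succ0$ and a unique minimizer $x^*$. Suppose that $\theta H\preceq hB$ for some $h$ with*

$$1\le h<2-\varepsilon-\varepsilon^{5/4}.$$

*Then (2) converges to $x^*$ from every initial point. In particular, this holds if $\sigma<1-\varepsilon-\varepsilon^{5/4}$.*

*Proof.* The last assertion follows by taking $h=1+\sigma$. After an affine change of variables, $x^*=0$ and $B=\theta I$. Put

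$$\Gamma=[A^{1/2}\,|\,\sqrt\lambda D],\qquad\psi(x)=\big(A^{1/2}x,\ \sqrt\lambda\,[\operatorname{sat}(D^tx-w)-\operatorname{sat}(-w)]\big),$$

so that $\nabla J=\Gamma\psi$. Let $\mathcal I$ index the cliques with $|w_c|\ge1$. Each component of $\psi_{\mathcal I}$ has a fixed sign. Since $\alpha>1$,

$$H\preceq hI,\qquad H+\Gamma_{\mathcal I}\Gamma_{\mathcal I}^t=\Gamma\Gamma^t\preceq\alpha B=(2+\varepsilon)I.\tag{10}$$

*Correlation inequalities.* The standard inequality for convex functions with a $1$-Lipschitz derivative, applied term by term, gives

$$J(x')\ge J(x)+\langle\nabla J(x),x'-x\rangle+\tfrac12\|\psi(x')-\psi(x)\|^2.$$

With $v(x)=\Gamma^tx-\psi(x)$ and $U=J-J(0)-\frac12\|\psi\|^2$, it reads

$$\langle\psi(x),v(x)-v(x')\rangle\ge U(x)-U(x').\tag{11}$$

Taking $x=0$ shows that $U\ge0$.

Fix a horizon $T$. Let $\psi_n=\psi(x^{(n)})$ for $0\le n\le T$, and $\psi_n=0$ otherwise. Let $r_l=\sum_n\langle\psi_n,\psi_{n-l}\rangle$. Define $r_l^{\mathcal I}$ and $r_l^\Gamma$ in the same way from the sequences $(\psi_n)_{\mathcal I}$ and $\Gamma\psi_n$. Then, for $l\ge1$,

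$$r_0-\tfrac12r_0^\Gamma\le\tfrac12\|x^{(0)}\|^2,\tag{12}$$

$$r_0-r_l+\sum_{j=1}^lr_j^\Gamma\le l\,\|\Gamma^tx^{(0)}\|\sqrt{r_0},\tag{13}$$

$$-r_l^{\mathcal I}\le0.\tag{14}$$

For (12), sum (11) over $x=x^{(n)}$, $0\le n\le T$, with $x'=0$, and use

$$2\langle\Gamma\psi_n,x^{(n)}\rangle=\|x^{(n)}\|^2-\|x^{(n+1)}\|^2+\|\Gamma\psi_n\|^2.$$

For (13), set $x^{(n)}=0$ for $n<0$, and sum (11) with $x'=x^{(n-l)}$. The right sides telescope to a nonnegative number. On the left, $x^{(n)}-x^{(n-l)}$ equals $-\sum_{j=1}^l\Gamma\psi_{n-j}$, with an extra term $x^{(0)}$ when $n<l$. Inequality (14) expresses the fixed signs.

*Choice of weights.* Let $\tau=\varepsilon^{1/4}<1$, and put

$$\mu_l=\frac{2\tau^2}{1-\tau^2}\Big(\frac{1-\tau}{1+\tau}\Big)^l,\qquad s=\tan\frac\omega2,\qquad S(\omega)=\frac{\tau^2}{\tau^2+s^2}.$$

Let $\tilde S(\omega)=S(\omega+\pi)$ and $X=(1+\tau)(1-S)$. Summing geometric series over $l\ge1$ gives

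$$\sum\mu_l(1-\cos l\omega)=\tau(1-S),\qquad\sum\mu_l\sin l\omega=sS,\qquad\frac2\tau\sum_{l\text{ odd}}\mu_l\cos l\omega=S-\tilde S.$$

Add (12), (13) with weights $\mu_l$, and (14) for odd $l$ with weights $2\nu\mu_l/\tau$, where $0<\nu\le1$. Use Parseval's formula and the identity $2\sum_{j=1}^l\cos j\omega=s^{-1}\sin l\omega+\cos l\omega-1$. With $\hat\psi$ the Fourier transform of $(\psi_n)$, this yields

$$\frac1{2\pi}\int_{-\pi}^{\pi}Q_\omega(\hat\psi(\omega))\,d\omega\le C(1+\sqrt{r_0}),\tag{15}$$

where $C$ does not depend on $T$ and

$$Q_\omega(\xi)=(X+S)\|\xi\|^2-\nu(S-\tilde S)\|\xi_{\mathcal I}\|^2-\tfrac X2\|\Gamma\xi\|^2.$$

*Positivity.* First take $\nu=1$ and $\omega\ne0$. By a Schur complement, $Q_\omega$ is positive definite if and only if

$$(1-p)H+(1-q)\Gamma_{\mathcal I}\Gamma_{\mathcal I}^t\prec2I,\tag{16}$$

where, with $u=\tau^2s^2\in(0,\infty]$,

$$p=\frac S{X+S}=\frac\varepsilon{\varepsilon+(1+\tau)u},\qquad q=\frac{\tilde S}{X+\tilde S}=\frac{\varepsilon+u}{1+\tau+\varepsilon+(2+\tau)u}.$$

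By (10), the left side of (16) is at most $\beta I$, with $\beta=(1-q)(2+\varepsilon)+h\max(q-p,0)$. The function $q$ increases with $u$, so $q\ge\varepsilon/(1+\tau+\varepsilon)>\varepsilon/(2+\varepsilon)$. This gives $\beta<2$ when $q\le p$. When $q>p$, the bounds on $h$ give

$$\beta=2+\varepsilon-(2+\varepsilon-h)q-hp<2+\varepsilon\big(1-(2+\tau)q\big)-p.$$

It then suffices to check that

$$1-(2+\tau)q=\frac{(1+\tau)(1-\varepsilon)}{1+\tau+\varepsilon+(2+\tau)u}\le\frac1{\varepsilon+(1+\tau)u}=\frac p\varepsilon.$$

After cross-multiplication, the constant terms are clearly in the right order. The coefficients of $u$ require $(1+\tau)^2(1-\tau^4)\le2+\tau$. With $k=\tau+\tau^2$, this is $k-1\le\tau^2k^2$. For $\tau\le1/2$ the left side is negative, and for $\tau\ge1/2$ we use $k-1\le k^2/4$. This proves (16).

Now take $\nu<1$ close to $1$. Positivity persists on $\pi/2\le|\omega|\le\pi$ by compactness. It persists on $0<|\omega|\le\pi/2$ because $S\ge\tilde S$ there. Finally, $Q_0(\xi)=\|\xi\|^2-\nu\|\xi_{\mathcal I}\|^2$ is positive definite. By continuity, $Q_\omega(\xi)\ge c\|\xi\|^2$ for all $\omega$, with $c>0$.

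By (15), $r_0$ is bounded independently of $T$. Hence $\sum_n\|\psi(x^{(n)})\|^2<\infty$ and $\nabla J(x^{(n)})\to0$. Since $J$ is convex with a unique minimizer, $\|\nabla J\|$ is bounded away from zero outside any neighborhood of $x^*$. Therefore $x^{(n)}\to x^*$. ∎

To sum up, crossing the hyperbola of [3] by $\varepsilon$ is always safe when the local margin $1-\sigma$ exceeds $\varepsilon+\varepsilon^{5/4}$. When that margin is less than $\varepsilon$, safety cannot be decided in general. We leave open the band between these two values, and whether Theorem 1 extends to pairwise pixel differences or to smooth potentials.
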